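# A Time Dichotomy for Constructing Locally Checkable Bounded-Degree Networks with a Leader and Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network constructors are agents that meet in uniformly random pairs and may create or remove the connection between them when they meet. Connor, Michail and Spirakis asked for an exact characterisation of the networks that such agents can construct in polylogarithmic parallel time. We give one for the locally checkable classes of bounded degree, which are the classes specified by a finite list of permitted neighbourhoods. All $n$ agents must belong to the network.

The answer depends on whether the class has a finite combinatorial object that we call a *blueprint*. If it does, finite-state agents with one leader construct the class in $O(\log n)$ parallel time with high probability. If it does not, agents with up to $n^{1/3}$ bits of memory each need time $n^{\Omega(1)}$. This holds even if they have identifiers and know $n$, and even if $n^{1-\gamma}$ of them, for any fixed $\gamma>0$, may have a wrong neighbourhood. It is decidable which case applies. When all permitted degrees are at least 3, the same characterisation holds for connected networks.

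**Keywords:** population protocol, distributed network construction, locally checkable class, polylogarithmic time, dichotomy, lower bound

## 1 Introduction

In many distributed systems the environment decides who communicates with whom. The standard abstraction is the *population protocol* of Angluin *et al.* [AADFP06], in which a scheduler repeatedly selects two agents and lets them update their states. Under a uniform random scheduler, a leader allows finite-state agents to perform many computations in polylogarithmic parallel time [AAE08]. Lower bounds usually come from *bottlenecks*, where two agents in rare states have to meet [CCDS17, DS18, AAEGR17]. These arguments apply to protocols with a constant or very slowly growing number of states.

Michail and Spirakis [MS16] introduced *network constructors*, in which the agents can also switch the connection between them on or off. They showed that very general networks can be built. A particular pair meets only once in $\Theta(n)$ parallel time, so many constructions are slow. For example, Gąsieniec *et al.* [GSS23] proved that forming a spanning line with high probability takes $\Theta(n\log n)$ time.

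Connor, Michail and Spirakis [CMS21] began the study of polylogarithmic-time construction, and theirs is the closest earlier work. They built spanning trees with a bounded number of children in $O(\log n)$ time and showed that $k$-regular networks need $\Omega(n)$ time. They also gave experimental evidence that permitting both degrees $k-1$ and $k$ makes construction fast. Their main open problem was to characterise the fast classes exactly.

In distributed graph algorithms, such questions are usually posed for the *locally checkable* problems of Naor and Stockmeyer [NS95]. For instance, Chang and Pettie [CP19] proved a decidable gap between $O(\log n)$ and $n^{\Omega(1)}$ rounds for labelling a given bounded-degree tree. Here the network itself has to be produced. Related models of assembly include a central builder who selects edges from a random sequence [FKM22] and local binding rules that determine a unique network [KGB26].

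### 1.1 Our Approach

We consider any class defined by a degree bound and a list of permitted neighbourhoods of fixed radius. We prove that exactly one of the following holds, and that it is decidable which (Theorem 3).

- The class has a blueprint, and a finite-state protocol with a leader constructs it in $O(\log n)$ time with high probability.
- The class has no blueprint, and every protocol with at most $n^{1/3}$ bits per agent needs time $n^{\Omega(1)}$.

A blueprint divides the edges into finitely many kinds, which are built one kind after another. For each kind, some node must be able to take or decline one extra edge without affecting the edges built earlier. Such nodes absorb the surplus that would otherwise cause a bottleneck, in the spirit of the absorbing method in combinatorics [RRS06].

The harder direction extracts a blueprint from an arbitrary fast protocol. We show that the two sides of a typical edge evolve almost independently, once we condition on the meeting that created it and on a small amount of global information. This uses the pinning technique of Montanari [Mo08] and Raghavendra and Tan [RT12], which Coja-Oghlan and Perkins [COP19] used for a related purpose in random factor graphs. We then label each edge by the sets of neighbourhoods likely to appear on its two sides, as in round elimination [Br19]. A bottleneck argument applies to these finitely many labels, however many states the protocol has.

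The characterisation does not cover all graph classes. In particular, connectivity is not a local property, and we handle it only when all permitted degrees are at least 3.

Section 2 defines the model, the problems and blueprints. Section 3 gives the protocol. Section 4 proves the lower bound and the characterisation, and gives examples. Section 5 lists open problems. The Appendix deals with arbitrary fair schedulers.

## 2 Preliminaries and Definitions

### 2.1 The model

**Definition 1.** A *network constructor* consists of a finite set $Q$ of states, an initial state, a set of output states and a transition function $\delta:Q\times Q\times\{0,1\}\to Q\times Q\times\{0,1\}$.

There are $n$ nodes. Every pair has an edge that is *inactive* (0) or *active* (1), and all edges start inactive. In each *step* the scheduler selects an ordered pair of distinct nodes, the *initiator* and the *responder*. The function $\delta$ then updates their states and their edge. We write $G_t$ for the graph of active edges after step $t$. A protocol has a *leader* if one node starts in a special state, as is assumed in [CMS21].

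An execution is *fair* if every successor of a configuration that occurs infinitely often also occurs infinitely often. It *stabilises* to $G$ if, from some step on, all nodes are in output states and $G_t=G$. The first such step, divided by $n$, is its *running time*.

**Definition 2.** A protocol *constructs* a class $\mathcal G$ if the following holds for every $n$ for which $\mathcal G$ has an $n$-node member. Every fair execution on $n$ nodes stabilises to a member of $\mathcal G$, and every $n$-node member arises in this way up to isomorphism.

Time bounds refer to the scheduler that selects pairs independently and uniformly. One unit of time is $n$ steps. *With high probability* (w.h.p.) means with probability $1-O(n^{-c})$ for some constant $c>0$.

### 2.2 Problem definitions

Fix integers $\Delta\ge2$ and $r\ge1$, and a list $\mathcal B$ of rooted graphs of maximum degree at most $\Delta$ and radius at most $r$. The *ball* of a node is the subgraph induced by the nodes within distance $r$, rooted at that node. A node is *good* if its ball is isomorphic to a member of $\mathcal B$, and *bad* otherwise.

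*Local class.* The class $\mathcal G$ consists of the finite graphs in which every node is good.

*Connected local class.* The class $\mathcal G^{\rm conn}$ consists of the connected members of $\mathcal G$.

The *permitted degrees* are the degrees of the roots in $\mathcal B$.

### 2.3 Standard tools

We use Azuma's inequality, the chain rule for mutual information and the following facts. Norms are $\ell_1$ norms, and ${\rm Ent}$ denotes entropy.

- *Epidemics* [AAE08]. Information that starts at one node and is passed on at every meeting reaches all nodes within $C_0\ln n$ time w.h.p., where $C_0$ is an absolute constant.
- *Girth* [ES63]. There are finite $\Delta$-regular graphs of arbitrarily large girth.
- *Pinsker's inequality.* Distributions $p,q$ satisfy $\|p-q\|^2\le2\,{\rm KL}(p\,\|\,q)$.
- *Stiemke's lemma.* Given finitely many real vectors $z_j$, either some combination with all coefficients positive is zero, or some $w$ has $w\cdot z_j\ge0$ for all $j$, with at least one inequality strict.

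### 2.4 Blueprints

Consider *bonds* numbered $1,\dots,k$, where $k\ge0$. Bond $i$ has two opposite *ports* $i^+$ and $i^-$. A *type* is a multiset $A$ of at most $\Delta$ ports, and $A(p)$ is the multiplicity of the port $p$. A graph is *wired* by a set $F$ of types if each edge can be given the two ports of a bond, one at each endpoint, so that the ports at every node form a type in $F$.

**Definition 3.** A nonempty set $F$ of types is a *blueprint* for $\mathcal G$ if it has three properties.

- **Safety.** In every finite or infinite tree wired by $F$, all nodes are good.
- **Balance.** There are weights $x(A)>0$ on $F$, summing to 1, such that $\sum_A x(A)A(i^+)=\sum_A x(A)A(i^-)$ for every bond $i$.
- **Slack.** For every bond $i$ there are $A_i,A_i'\in F$ such that, when both are restricted to bonds $1,\dots,i$, the type $A_i'$ is $A_i$ with one additional port of bond $i$.

The types $A_i$ and $A_i'$ may differ arbitrarily on later bonds. By balance, the opposite of every port occurring in $F$ also occurs in $F$. So every type occurs in some wired tree, and by safety its size is a permitted degree.

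**Lemma 1.** *If $\mathcal G$ has a blueprint, it has one with the following properties.*

1. *No type has two ports of the same bond, and the additional port of $A_i'$ is $i^+$.*
2. *A multigraph wired by subsets of the types has no parallel edges and no cycle of length at most $2r+1$.*
3. *The bipartite graph joining each type to the bonds of its ports is connected.*

*Proof.* If the empty type belongs to $F$, take it alone, with no bonds. Otherwise let $\Gamma$ be a finite $\Delta$-regular graph of girth greater than $2r+1$. Replace bond $i$ by bonds $(i,g,g')$, one for each ordered pair of adjacent vertices of $\Gamma$. Order the new bonds by $i$, breaking ties arbitrarily.

To *lift* a type, choose a vertex $g$ and send the ports of the type to distinct neighbours of $g$. A port $i^+$ sent to $g'$ becomes $(i,g,g')^+$, and a port $i^-$ sent to $g'$ becomes $(i,g',g)^-$. Take all lifts of all types.

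Safety follows by forgetting $\Gamma$. For balance, divide $x(A)$ equally among the ways of lifting $A$. Each new port then receives a fraction $1/(\Delta|V(\Gamma)|)$ of the weight of its original. For slack at $(i,g,g')$, lift $A_i'$ so that its additional port belongs to this bond. Lift $A_i$ at the same vertex, sending its ports of bonds at most $i$ in the same way.

Property 1 holds after exchanging the signs of some bonds. For property 2, map each non-isolated node to the vertex at which its type was lifted. Edges map to edges, and distinct edges at a node have distinct images. So there are no parallel edges, and every cycle is at least as long as the girth of $\Gamma$.

For property 3, choose a type $A^*$ whose smallest bond is as large as possible. Keep only its component of the bipartite graph. Safety and balance persist, and $A_i'$ is kept for every bond $i$ that is kept. Suppose that $A_i$ is not kept. Then $A_i$ and $A_i'$ share no bond, so neither has a port of a bond smaller than $i$. The smallest bond of $A_i$ therefore exceeds $i$. The same is then true of $A^*$, which can replace $A_i$. ∎

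Every finite graph wired by such a blueprint belongs to $\mathcal G$. Indeed, by property 2 its balls are the same as those of its universal cover, to which safety applies.

## 3 A Logarithmic-time Protocol for Classes with a Blueprint

Fix a blueprint as in Lemma 1. We give a protocol, show that it quickly builds a graph wired by $F$, and then consider connectivity. Constants in this section may depend on $F$. If $k=0$, the initial graph is already in $\mathcal G$ and only rule 1 below is needed, so assume $k\ge1$.

### 3.1 Staged Assembly

Let $\rho=\min_A x(A)/(4k)$. Each node receives a *role*. It becomes either a *plain* node of some type $A\in F$ or an *$i$-switch* for some bond $i$. The target fraction of $i$-switches is $2\rho$. The target fraction of plain nodes of type $A$ is $x(A)$, less $\rho$ for each occurrence of $A$ in the list $A_1,A_1',\dots,A_k,A_k'$. These fractions sum to 1 and are all at least $2\rho$.

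An $i$-switch starts *undecided* and owns the ports of $A_i$ that belong to bonds smaller than $i$. It later takes type $A_i$ or $A_i'$. A node with a type owns all ports of that type. An owned port is *free* until an edge uses it.

Each node also has a *level* between $0$ and $(3k+1)K$, initially 0. Its *stage* is $\lfloor{\rm level}/K\rfloor$. The constants $K$, $h$ and $\alpha$ are chosen below.

> **Protocol 1: Staged Assembly.** When two nodes meet, apply these rules in order.
>
> 1. If one is the leader and their levels are equal and not maximal, the leader's level increases by one. Otherwise both take the larger level.
> 2. In each of its first $h$ meetings, a node notes whether it is the initiator. It then reads its role from a fixed table. Under uniform bits, the table gives each role a probability within $\alpha/2$ of its target.
> 3. An undecided $i$-switch in stage $3i$ or later takes type $A_i$.
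> 4. If both are in stage $3i-2$, one has a free $i^-$ and the other has a free $i^+$, they activate their edge using these ports.
> 5. If both are in stage $3i-1$, one has a free $i^-$ and the other is an undecided $i$-switch, the switch takes type $A_i'$. They activate their edge using $i^-$ and $i^+$.

The ports owned by a node always form a subset of a type. By Lemma 1, two nodes that satisfy rule 4 or 5 are therefore never already adjacent. Rule 1 is a non-cyclic form of the phase clock of [AAE08].

**Lemma 2.** *For every constant $L$ there is a $K$ such that the following holds w.h.p. The leader reaches stage $3k+1$ in $O(\log n)$ time, and for each $j\le3k$ all nodes are in stage $j$ throughout an interval of length $L\ln n$.*

*Proof.* No node is ever ahead of the leader. Once the leader reaches a level $l\ge1$, the nodes of level at least $l$ form an epidemic started by the leader. It reaches everyone within $C_0\ln n$ time w.h.p. The leader then advances at its next meeting, if it has not already done so. This proves the first claim.

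After $t$ steps the epidemic has expected size at most $(1+2/n)^t$. This is at most $\sqrt n$ for $t\le\frac14n\ln n$. The probability that the leader meets another member during these steps is thus $O(n^{-1/2}\ln n)$. So w.h.p. the leader spends at least $\frac14(K-1)\ln n$ time in each stage, and everyone joins it there within $C_0\ln n$ time. Take $K\ge4(L+C_0)+1$. ∎

**Lemma 3.** *For suitable constants, Protocol 1 w.h.p. completes a graph wired by $F$ before the leader reaches stage $3k+1$. Moreover, w.h.p. every type has at least $\rho n$ plain nodes, and for every $i$ at least $\rho n/2$ of the $i$-switches take type $A_i'$.*

*Proof.* Apply Lemma 2 with $L=3/\rho$. Given $\alpha$, choose $h$ large enough for the table in rule 2 to exist. W.h.p. every node receives its role in stage 0. Conditional on the unordered pairs selected, their orders are independent fair bits. At most $hn$ of these bits matter, and each affects at most two roles. By Azuma's inequality, every role count is w.h.p. within $\alpha n$ of its target.

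We prove by induction on $i$ that w.h.p. all ports of bond $i$ are used and $\rho n\pm C_i\alpha n$ of the $i$-switches take type $A_i'$. The constants $C_i\ge1$ do not depend on $\alpha$. We choose $\alpha$ so that $C_i\alpha\le\rho/4$ for all $i$.

Consider the interval in which all nodes are in stage $3i-2$. Every $j$-switch with $j<i$ has decided. For $j\ge i$, count each $j$-switch as half a node of type $A_j$ and half a node of type $A_j'$. By induction, each type $A$ then has count $x(A)n+O(\alpha n)$. By balance, the resulting counts of $i^+$ and $i^-$ differ by $O(\alpha n)$.

For $j>i$, this convention counts exactly the ports of bond $i$ that a $j$-switch owns. For $j=i$, it adds $\rho n+O(\alpha n)$ ports $i^+$ that nobody yet owns. Hence the owners of $i^-$ outnumber the owners of $i^+$ by $\rho n\pm C_i\alpha n$.

Throughout the interval, at least $\rho n/2$ nodes therefore have a free $i^-$. A free $i^+$ is used with probability at least $\rho/n$ in each step. It survives $Ln\ln n$ such steps with probability at most $n^{-3}$, so w.h.p. none survives.

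Exactly the surplus ports $i^-$ remain, and there are at most $5\rho n/4$ of them. There are at least $7\rho n/4$ $i$-switches. So at least $\rho n/2$ of these remain undecided while all nodes are in stage $3i-1$. The same estimate shows that rule 5 uses up the surplus w.h.p. This completes the induction. ∎

### 3.2 Connectivity and Stability

**Lemma 4.** *If every permitted degree is at least 3, the graph built by Protocol 1 is connected w.h.p.*

*Proof.* Let $\tau_i$ be the step at which the leader enters stage $3i-2$. Call the run *successful* if all nodes have roles at $\tau_1$ and, for each $i\le k$, at $\tau_{i+1}$ all ports of bond $i$ are used and all non-leaders are in stage $3i$. By the proofs above, this holds w.h.p. The edges of bond $i$ then form a perfect matching $M_i$ between the owners of $i^+$ and the owners of $i^-$. Let $n_i$ be its size.

At $\tau_i$, the exact levels of the non-leaders have no effect on who later reaches which stage. So, given success so far, the formation of $M_i$ depends on the past only through the leader, the owners of $i^+$ and $i^-$, and the set of $i$-switches. These are determined by the roles and the decisions of earlier switches.

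Condition on success, the roles and the final types, with counts as in Lemma 3. The matchings are then independent. The law of $M_i$ is invariant under permutations of non-leaders within each of three sets: the owners of $i^-$, the $i$-switches that own $i^+$, and the other owners of $i^+$.

If the leader does not own $i^-$, this makes $M_i$ uniform. If it does, two matchings are equally likely whenever the leader's partners lie in the same one of the last two sets. Each of these sets has at least $\rho n/2$ nodes. In both cases every matching has probability $O(1/n_i!)$. It therefore suffices to prove the claim for independent uniform matchings.

Let $n_A$ be the number of nodes of type $A$, and consider a set containing $s_A$ of them for each $A$. To be a union of components, it must contain equally many owners of $i^+$ and of $i^-$, say $a_i$. It is then a union of components with probability $\prod_i\binom{n_i}{a_i}^{-1}$. For either port $p$ of bond $i$,
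$$\prod_{A\ni p}\binom{n_A}{s_A}\le\binom{n_i}{a_i}.$$
Multiply over all ports. Every type has at least three ports, so $\prod_A\binom{n_A}{s_A}\le\prod_i\binom{n_i}{a_i}^{2/3}$. The expected number of unions of components with counts $(s_A)$ is thus at most $\prod_i\binom{n_i}{a_i}^{-1/3}$.

Put $b=\max_i\min(a_i,n_i-a_i)$. If $b=0$, property 3 of Lemma 1 forces the set to be empty or to contain every node. In general each $s_A$ is within $b$ of $0$ or of $n_A$. Since $n_i\ge\rho n$, the probability of disconnection is at most
$$\sum_{b\ge1}(2b+2)^{|F|}\max(2,\rho n/b)^{-b/3}=O(n^{-1/3}).\qquad∎$$

Definition 2 also requires correctness in the unlikely executions in which Protocol 1 fails.

**Lemma 5.** *Let $\mathcal K$ be $\mathcal G$ or $\mathcal G^{\rm conn}$. Protocol 1 has a finite-state extension that constructs $\mathcal K$. Outside an event of probability $O(1/n)$, the extension changes no further edge if Protocol 1 completes a member of $\mathcal K$ before the leader reaches stage $3k+1$.*

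The proof is in the Appendix.

**Theorem 1.** *If a local class $\mathcal G$ has a blueprint, a finite-state protocol with a leader constructs $\mathcal G$ in $O(\log n)$ time w.h.p. If in addition every permitted degree is at least 3, the same holds for $\mathcal G^{\rm conn}$.*

*Proof.* Lemmas 1–3 give a member of $\mathcal G$ in $O(\log n)$ time w.h.p. Lemma 4 gives connectivity, and Lemma 5 gives correctness in all fair executions. ∎

The bound is optimal when isolated nodes are bad, because it takes $\Omega(\log n)$ time for every node to interact once.

## 4 A Time Gap for Classes without a Blueprint

In this section the protocol may depend on $n$ and may have up to $2^{n^{1/3}}$ states. The initial states of the nodes are fixed but arbitrary, so they may include identifiers and a leader.

Fix $0<\gamma\le1/50$ and a number of steps $m\le n^{1+\varepsilon}$. The constant $\varepsilon\le\gamma/10$ is chosen in Lemma 10. The letter $C$ denotes constants that depend only on $\Delta$ and $r$, and $n$ is sufficiently large.

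### 4.1 The Two Sides of an Edge

We first pass to a graph of bounded degree that never loses an edge. A step is *recorded* if it activates an inactive edge and each of its nodes has been in fewer than $\Delta$ recorded steps. Let $H_t$ be the multigraph of the steps recorded up to $t$. We append to each node's state its degree in $H_t$. A recorded edge has a *label* $\ell$, consisting of the step number and the states of the initiator and responder just before that step.

The *unfolding* of depth $d$ from a node is the tree of non-backtracking walks of length at most $d$ that start there. Let $S$ be the event that at most $n^{1-\gamma/2}$ nodes have an unfolding of depth $r$ in $H_m$ that is not in $\mathcal B$.

Put $R=2r$. Step $t+1$ is *tangled* if it repeats an earlier pair, or if, after its pair is added to $H_t$ as an edge, the nodes within distance $2R+1$ of the pair do not induce a tree.

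**Lemma 6.** *The expected number of tangled steps is $O(n^{2\varepsilon})$. Moreover, w.h.p. either $G_m$ has more than $n^{1-\gamma}$ bad nodes or $S$ holds.*

*Proof.* Call a cycle *short* if its length is at most $4R+4$, counting parallel edges as a cycle. A step repeats a pair with probability $O(n^{\varepsilon-1})$. It selects two nodes within distance $4R+3$ in the current recorded graph with probability at most $C/n$. So the expected number of short cycles in $H_m$ is $O(n^\varepsilon)$. Each has at most $C$ nodes within distance $2R+1$. Hence each step is tangled with probability $O(n^{\varepsilon-1})$.

W.h.p. there are at most $\sqrt n$ repeats and short cycles, and no node is in more than $n^{2\varepsilon}$ steps. Suppose also that $G_m$ has at most $n^{1-\gamma}$ bad nodes. Let $W$ consist of these and the nodes of repeated pairs. A node outside $W$ never loses an edge and ends with degree at most $\Delta$. So $G_m$ and $H_m$ differ only on pairs that meet $W$, and thus on at most $|W|n^{2\varepsilon}$ pairs.

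If a node is at distance more than $r$ in $H_m$ from these pairs and from all short cycles, its unfolding equals its ball in $G_m$. So at most $Cn^{1-\gamma+2\varepsilon}\le n^{1-\gamma/2}$ unfoldings lie outside $\mathcal B$. ∎

The *picture* $Z_t(v)$ is the unfolding of depth $2R+1$ from $v$ in $H_t$. It is marked with the current state of each node, and with the label and the initiator's end of each edge.

**Lemma 7.** *There is a random variable $\Pi$ that determines whether $S$ holds, has ${\rm Ent}(\Pi)=O(n^{0.84})$, and satisfies the following. Given $\Pi$, let $\mu_t$ be the law of $Z_t(V)$ for an independent uniform node $V$. Let $d_t$ be the distance between $\mu_t\otimes\mu_t$ and the law, given $\Pi$, of the pictures of the initiator and responder just before step $t+1$. Then $\mathbb E\sum_{t<m}d_t=O(n^{0.93})$.*

*Proof.* Write $Z(v)=(Z_0(v),\dots,Z_m(v))$. This sequence changes only at steps involving one of the at most $C$ nodes within distance $2R+1$ of $v$ in $H_m$. Its first term and each change can be described with $O(n^{1/3})$ bits. The maximum number of steps involving one node has expectation $O(n^\varepsilon)$. Hence ${\rm Ent}(Z(V))\le n^{0.34}$.

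Let $V_0,V_1,\dots$ be uniform nodes, independent of each other and of the schedule. Let $\Pi_j=(\mathbf 1_S,Z(V_1),\dots,Z(V_j))$. By the chain rule,
$$\sum_{0\le j<\sqrt n}I\big(Z(V_0);Z(V_{j+1})\mid\Pi_j\big)\le n^{0.34}.$$
Choose a $j$ whose term is at most $n^{-0.16}$, and put $\Pi=\Pi_j$. Its entropy is $O(n^{0.84})$. By Pinsker's inequality, for each $t$ the law given $\Pi$ of the pictures of two fresh uniform nodes is within expected distance $O(n^{-0.08})$ of $\mu_t\otimes\mu_t$.

It remains to compare the selected pair with a fresh one. Let $\omega_t$ be the pair selected at step $t$. Then
$$\sum_{t<m}I(\omega_{t+1};\Pi\mid\omega_1,\dots,\omega_t)\le{\rm Ent}(\Pi).$$
Each term is the expected divergence from uniform of the law of $\omega_{t+1}$ given $\Pi,\omega_1,\dots,\omega_t$. All pictures at step $t$ are determined by $\omega_1,\dots,\omega_t$. By the Pinsker and Cauchy–Schwarz inequalities, replacing the selected pair by a fresh pair costs $O(\sqrt{m\,{\rm Ent}(\Pi)})$ in expected distance, summed over $t$. Allowing the two fresh nodes to coincide costs $O(1/n)$ per step. The total is $O(mn^{-0.08}+\sqrt{mn^{0.84}})=O(n^{0.93})$. ∎

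An edge of $H_t$ has two *sides*. The side $Y^+$ is the marked unfolding of depth $R$ from its initiator, omitting the walks that begin with this edge. The side $Y^-$ is defined in the same way from its responder. Let $\nu_t(\ell,Y^+,Y^-)$ be the expected number, given $\Pi$, of edges of $H_t$ with this label and these sides.

A measure on such triples *factorises* if its restriction to each label is a product measure. Write $\nu=\nu_m$. Let $\nu^\times$ be the factorising measure with the same $(\ell,Y^+)$ and $(\ell,Y^-)$ marginals as $\nu$.

**Lemma 8.** $\mathbb E\|\nu-\nu^\times\|=O(n^{0.93})$.

*Proof.* Condition on $\Pi$. Define a Markov kernel $P_t$ on sides as follows. Each node of the side is chosen as initiator with probability $1/n$ and as responder with probability $1/n$. With the remaining probability nothing happens. The chosen node interacts, over an inactive edge, with the root of an independent picture drawn from $\mu_t$, and both states are updated. If the interaction is recorded, that picture is attached by a new edge with step number $t+1$, and the result is cut off at depth $R$.

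Let $\beta_t$ be the sub-probability law of the new triple created when the roots of two independent pictures from $\mu_t$ interact. The two root states determine whether an edge is recorded, its label and the new root states. Hence $\beta_t$ factorises.

Consider how an untangled step changes the counting measure of the triples of $H_t$. It may add one triple. It also updates the triple of each edge that has a selected node in one of its sides. That node occurs once in the triple, and the other selected node does not occur. The whole triple is visible in the picture of the node that occurs, since pictures have depth $2R+1$.

The change is therefore a function $\Phi$ of the two pictures. We define $\Phi$ on all pairs of pictures by the same rule, treating them as disjoint trees. Both $\Phi$ and the true change at any step have norm at most $C$.

Reversing walks matches the occurrences of a node in the sides of an edge with the occurrences of that edge within depth $R+1$ of the node's picture. Also, $\mu_t$ is $1/n$ times the expected counting measure of pictures. Consequently the expectation of $\Phi$ under $\mu_t\otimes\mu_t$ is exactly
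$$\nu_t\big((P_t-{\rm Id})\otimes{\rm Id}+{\rm Id}\otimes(P_t-{\rm Id})\big)+\beta_t.$$
This differs from $\nu_t(P_t\otimes P_t)-\nu_t+\beta_t$ by $\nu_t\big((P_t-{\rm Id})\otimes(P_t-{\rm Id})\big)$, whose norm is at most $C/n$. If $p_t$ is the conditional probability that step $t+1$ is tangled, we obtain
$$\|\nu_{t+1}-\nu_t(P_t\otimes P_t)-\beta_t\|\le C(d_t+p_t+1/n).$$

Define $\tilde\nu_0=0$ and $\tilde\nu_{t+1}=\tilde\nu_t(P_t\otimes P_t)+\beta_t$. Labels contain the step number, so each $\tilde\nu_t$ factorises. Markov kernels do not increase the norm, so Lemmas 6 and 7 give $\mathbb E\|\nu-\tilde\nu_m\|=O(n^{0.93})$.

Finally, suppose that the restrictions of $\nu$ and $\tilde\nu_m$ to one label are at distance $\xi$. Their marginals are at distance at most $\xi$, and so are their total masses. Write a product measure as its first marginal times its normalised second marginal. Changing these two factors in turn shows that $\nu^\times$ and $\tilde\nu_m$ are at distance at most $\xi+2\xi$ on that label. Thus $\|\nu-\nu^\times\|\le4\|\nu-\tilde\nu_m\|$. ∎

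### 4.2 From Labels to Bonds

We now map the labels to a set of bonds that depends only on $\Delta$ and $r$.

A *$j$-branch* is a rooted tree of height at most $j$ with at most $\Delta$ children per node. A *promise* is a sequence $(X_0,\dots,X_{r-1})$, where $X_j$ is a set of $j$-branches and $X_0$ consists of the one-node tree. A *contract* is an ordered pair of promises. We regard it as a bond whose $+$ port *expects* the branches of the first promise and whose $-$ port expects those of the second.

For a multiset $A$ of ports and $1\le j\le r$, let ${\rm join}_j(A)$ be the set of trees formed as follows. Take a new root and, for each port of $A$, attach to it one $(j-1)$-branch that the port expects. A type $A$ is *sound* if

1. ${\rm join}_r(A)\subseteq\mathcal B$, and
2. for every $p\in A$ and $1\le j<r$, every tree in ${\rm join}_j(A-p)$ is a $j$-branch expected by the port opposite to $p$.

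Every set of sound types is safe. Indeed, in a tree wired by sound types, induction on $j$ using condition 2 shows that the branch of depth $j$ beyond each port is one that the port expects. Condition 1 then shows that every node is good.

A map $\varphi$ from labels to contracts gives every node a type in each $H_t$, with $+$ ports at initiators. Put $D=\Delta^r$ and $\theta=n^{-\gamma/(2D+2)}$.

**Lemma 9.** *Condition on a value of $\Pi$ for which $S$ holds and $\|\nu-\nu^\times\|\le n^{0.95}$. There is a map $\varphi$ under which the expected number of nodes with an unsound type in $H_m$ is at most $C\theta n$.*

*Proof.* An *end* $\lambda$ is a label together with a sign, and $\bar\lambda$ is the opposite end. Each end occurs at most once in $H_m$. Let $\Lambda(v)$ be the set of ends at $v$. We define the sets $X_j(\lambda)$ expected by $\lambda$ by induction on $j$, and apply ${\rm join}_j$ to sets of ends accordingly.

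Let $1\le j<r$. If $\lambda$ occurs and $\bar\lambda\in\Lambda(v)$, put
$$J_j(\lambda)={\rm join}_j(\Lambda(v)-\bar\lambda).$$
This random set has at most $C$ possible values. Call a value *common* if its probability, given that $\lambda$ occurs, is at least $\theta$. Let $X_j(\lambda)$ be the union of the common values, or the empty set if $\lambda$ has probability zero. The promises of the two ends of a label $\ell$ form $\varphi(\ell)$.

There are at most $\Delta n$ ends in $H_m$. So the expected number of ends with an uncommon value for some $j$ is at most $C\theta n$. This bounds the expected number of nodes that violate condition 2.

Let $N_0$ be the expected number of nodes that violate condition 1. For each such node $v$, choose a tree in ${\rm join}_r(\Lambda(v))\setminus\mathcal B$. This choice *requests* an expected $(r-1)$-branch at each end of $v$. We explore the unfolding from $v$ and process the requests one at a time.

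A request for a 0-branch is met automatically. For a request for a $j$-branch at $\lambda$, with $j\ge1$, choose a common value $J$ containing that branch and *test* whether $J_j(\lambda)=J$. If not, the exploration fails. If so, the requested branch splits into requests for expected $(j-1)$-branches at the other ends of the next node. All choices follow a fixed rule that uses only the ends seen so far.

There are at most $D$ tests. If all succeed, the unfolding from $v$ is the chosen tree, which is not in $\mathcal B$. Let $N_i$ be the expected number of explorations that do not fail in their first $i$ tests. Since $S$ holds, $N_D\le n^{1-\gamma/2}$.

For an end $\lambda$, consider the number of explorations that make test $i+1$ at $\lambda$ with given parameters $j$ and $J$. This number is at most $C$, and it is zero unless $J$ is common. It is determined by the label and the side containing $\lambda$, because everything explored earlier lies within depth $2r$ on that side. The outcome of the test is determined by the label and the other side.

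Under $\nu^\times$, at least a fraction $\theta$ of these tests therefore succeed. Passing to $\nu$ gives
$$N_{i+1}\ge\theta N_i-Cn^{0.95}.$$
Hence $\theta^DN_0\le n^{1-\gamma/2}+Cn^{0.95}\le C\theta^{D+1}n$, and so $N_0\le C\theta n$. ∎

### 4.3 The Bottleneck

A *contract blueprint* is a set of sound types that is a blueprint under some numbering of the contracts occurring in it.

**Lemma 10.** *Suppose that there is no contract blueprint and that $\varepsilon$ is small enough. For each fixed $\varphi$, the probability that at most $\theta^{1/2}n$ nodes have unsound types in $H_m$ is at most $\exp(-n^{0.9})$.*

*Proof.* Let $M$ be the number of types over the set of all contracts. Consider the values $\eta=\theta^{3^{-i}}$ for $1\le i\le M+1$. They satisfy $\eta^3\ge\theta\ge n^{-0.01}$. Choose $\varepsilon$ so small that $n^\varepsilon\le\eta^{-1/2}$ for all of them.

Suppose that the event in the statement occurs. Let $y(A)$ be the fraction of nodes with type $A$ in $H_m$. The $M+1$ open intervals $(\eta^3,\eta)$ are disjoint, so one of them contains no $y(A)$. For that $\eta$, let $F=\{A:y(A)\ge\eta\}$. This set is nonempty, and its types are sound because $\eta>\theta^{1/2}$.

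We show that $F$ is balanced. Let $z(A)$ be the vector with entry $A(e^+)-A(e^-)$ for each contract $e$. Counting edges gives $\sum_Ay(A)z(A)=0$, where the sum is over all types. If $F$ were not balanced, Stiemke's lemma would give a vector $w$ with $w\cdot z(A)\ge0$ on $F$, strictly for at least one type. There are only finitely many sets $F$, so these vectors can be fixed in advance. Taking the inner product with $w$ gives $0\ge\eta/C-C\eta^3$, which is false for large $n$.

Let $\mathcal E$ be the set of contracts occurring in $F$. While the restriction to $\mathcal E$ of one type in $F$ equals that of another plus a single port, remove the contract of that port from $\mathcal E$. If $\mathcal E$ became empty, numbering the contracts in reverse order of removal would give slack, and $F$ would be a contract blueprint. So the process stops with $\mathcal E$ nonempty.

There are at most $C$ possible outcomes $(\eta,F,\mathcal E)$. We fix one and bound its probability. Call a node *finished* at step $t$ if its type in $H_t$ agrees on $\mathcal E$ with some type in $F$. Let $U_t$ be the number of unfinished nodes. An *$\mathcal E$-step* is a recorded step whose contract is in $\mathcal E$. If the fixed outcome occurs, then
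$$U_m\le M\eta^3n,\quad\text{and there are at least }\eta n/2\ \ \mathcal E\text{-steps}.\tag{1}$$

Only $\mathcal E$-steps change $U_t$. By the choice of $\mathcal E$, a finished node that takes part in an $\mathcal E$-step becomes unfinished. Thus $U_t$ can decrease only when two unfinished nodes meet, and then by at most 2. An $\mathcal E$-step between two finished nodes increases it by 2.

Call step $t$ *thin* if $U_{t-1}\le\eta^2n$. Since $\varphi$, $F$ and $\mathcal E$ are fixed, the set of unfinished nodes is determined by the past. A thin step involves an unfinished node with conditional probability at most $2\eta^2$. It involves two with conditional probability at most $\eta^4$. We have $m\le\eta^{-1/2}n$. By Azuma's inequality, except with probability $\exp(-n^{0.95})$,

- at most $3\eta^{3/2}n$ thin steps involve an unfinished node, and
- at most $\eta^3n$ thin steps involve two.

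These bounds contradict (1). Suppose first that $U_t>\eta^2n$ for some $t$, and take the last such $t$. All steps after step $t+1$ are thin, so $U_m\ge\eta^2n-2-2\eta^3n>M\eta^3n$. Otherwise all steps are thin. Then at most $U_m/2+\eta^3n$ of the $\mathcal E$-steps join two finished nodes. The total number of $\mathcal E$-steps is at most $3\eta^{3/2}n+C\eta^3n<\eta n/2$.

A union bound over the outcomes proves the lemma. ∎

**Theorem 2.** *Let $\mathcal G$ be a local class with no contract blueprint. For every $\gamma>0$ there is an $\varepsilon>0$ with the following property. For every protocol with at most $n^{1/3}$ bits per node, every assignment of initial states and every $m\le n^{1+\varepsilon}$, the graph $G_m$ has more than $n^{1-\gamma}$ bad nodes w.h.p.*

*Proof.* We may assume $\gamma\le1/50$. Call a value $\pi$ of $\Pi$ *typical* if $\Pr[\Pi=\pi]\ge\exp(-n^{0.88})$ and $\|\nu-\nu^\times\|\le n^{0.95}$. The entropy of $\Pi$ is the mean of $-\ln\Pr[\Pi=\pi]$. So Lemmas 7 and 8 and Markov's inequality show that $\Pi$ is typical with probability $1-O(n^{-0.02})$.

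Suppose that $S$ holds for a typical value $\pi$, and take the map $\varphi$ from Lemma 9. By Markov's inequality, the event of Lemma 10 has probability at least $1/2$ given $\Pi=\pi$. Its unconditional probability is then at least $\frac12\exp(-n^{0.88})$, which contradicts Lemma 10. Hence $\Pr[S]=O(n^{-0.02})$, and Lemma 6 completes the proof. ∎

### 4.4 The Characterisation

**Theorem 3.** *For a local class $\mathcal G$ of bounded degree, the following are equivalent.*

1. *$\mathcal G$ has a blueprint.*
2. *A finite-state protocol with a leader constructs $\mathcal G$ and, for all large $n$, stabilises to a member in $O(\log n)$ time w.h.p.*
3. *There are a constant $\gamma>0$ and a function $T(n)=n^{o(1)}$ such that, for infinitely many $n$, some protocol with at most $n^{1/3}$ bits per node and some initial states has at most $n^{1-\gamma}$ bad nodes at time $T(n)$ with probability at least $1/2$.*

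*It is decidable from $\Delta$, $r$ and $\mathcal B$ whether these hold. If they fail, the polynomial lower bound of Theorem 2 applies. If every permitted degree is at least 3, they are also equivalent to statement 2 for $\mathcal G^{\rm conn}$.*

*Proof.* Statement 1 implies statement 2 by Theorem 1, including the connected version. Either version of statement 2 implies statement 3. By Theorem 2, statement 3 implies that there is a contract blueprint, which gives statement 1.

All the statements are thus equivalent to the existence of a contract blueprint. There are finitely many candidates. Soundness and slack are finite checks, and balance is a linear feasibility problem. ∎

**Corollary 1.** *If a local class has no $n$-node member for infinitely many $n$, then the conclusion of Theorem 2 holds for all large $n$, including those for which members exist.*

*Proof.* Statement 2 of Theorem 3 fails. ∎

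*Degree constraints.* Suppose that the only constraint is that every degree lies in a given finite set of positive integers. A blueprint exists exactly when the set contains two consecutive integers $d-1$ and $d$. Necessity follows from slack at the last bond. For sufficiency, use one bond and three types, consisting of $d$ ports $1^-$, of $d-1$ ports $1^+$, and of $d$ ports $1^+$. This proves, with a different protocol, the fast construction for fixed degrees suggested by the experiments of [CMS21].

*Hubs.* Permit the degrees 3, 4, 6 and 7, and call a node of degree 6 or 7 a *hub*. Require every node to have exactly one hub as a neighbour. Give a hub one port of bond 1 and five or six ports $2^+$. Give any other node one port $2^-$ and two or three ports of bond 3. With all signs allowed on bonds 1 and 3, these types form a blueprint. So connected networks of this kind take $O(\log n)$ time.

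Now forbid degree 7. Every member then has exactly $n/6$ hubs, and Corollary 1 gives a polynomial lower bound. The last-edge argument used for regular networks in [CMS21] does not detect this, since degrees 3 and 4 can still leave linearly many choices for the last edge.

## 5 Conclusions

For local classes of bounded degree, and with at most $n^{1/3}$ bits per node, polylogarithmic-time construction is possible exactly when the class has a blueprint. In that case constant memory, one leader and logarithmic time suffice.

The main case left open is connectivity when nodes of degree 1 or 2 are permitted, which includes classes of trees. The exponent in Theorem 2 is very small, and it would be interesting to know which exponents actually occur. Our decision procedure is an exhaustive search, and we do not know the complexity of the decision problem. We have also not determined what happens with unbounded memory, without a leader, or when the degree bound grows with $n$.

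## Appendix

## A Proof of Lemma 5

All states are output states, and every node stores its degree. On reaching stage $3k+1$, the leader starts an endless sequence of *audits*. From then on it is *frozen*, as is every node that meets it or receives one of the tokens described next. Rules 4 and 5 are disabled when either node is frozen.

*Basic operations.* The leader has a constant number of distinct tokens. It can keep a token or give it to a node that it meets. It can read, mark or instruct a token holder, or take back its token, by waiting to meet it. It can instruct two holders to report or toggle their edge when they next meet. It can also instruct a holder to give one token from a new batch to each neighbour. The holder knows its degree, so it knows when it has finished.

Each operation uses constant memory and can always be completed by a suitable schedule. The leader makes free choices according to whether it is the initiator of its next meeting.

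*Audits.* In a *ball audit*, the leader picks any node, covers its ball with tokens and reads all edges between the holders. The audit fails if the ball is not in $\mathcal B$.

If $\mathcal K=\mathcal G^{\rm conn}$, the leader may instead choose a *connectivity audit*. It marks its own component, inspects the next node that it meets, and removes the marks. The audit fails if the inspected node was unmarked.

Marking uses a depth-first search whose stack is an induced path starting at the leader. An unvisited neighbour of the top node is pushed only if it has no other neighbour on the stack. If no such neighbour exists, the top node is popped. Its predecessor is its unique neighbour on the stack, so no pointers are needed.

This search visits the whole component. Suppose that an unvisited node had visited neighbours, and consider the one popped last. When it was popped, another of them must still have been on the stack, which is a contradiction. All visited nodes are frozen, so the same search with marked and unmarked exchanged removes the marks.

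*Repairs.* After a failed audit, the leader performs a freely chosen sequence of edge toggles that keep all degrees at most $\Delta$. It then resumes auditing. There is also one shortcut. If the leader's first two meetings are with the same node, which it detects by marking its first partner, it freezes and starts such a sequence at once.

*Correctness.* Suppose that $\mathcal K$ has an $n$-node member. From any reachable configuration, the scheduler can bring the leader to the start of an audit with all nodes frozen. If the graph is not in $\mathcal K$, it can make an audit fail and then turn the graph into a member. We arrive at a configuration with all nodes frozen, the graph in $\mathcal K$ and the leader starting an audit. From there no audit fails, so the graph never changes.

There are finitely many configurations, so every fair execution reaches such a configuration. The shortcut allows the scheduler to produce any chosen member. Thus the protocol constructs $\mathcal K$.

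Under the uniform scheduler, the shortcut has probability $1/(n-1)$. If it is not taken and Protocol 1 completes a member of $\mathcal K$ before the audits begin, then no audit fails and no further edge changes. ∎
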